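\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ESD}{ESD}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eur}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title[Periodically monitored circular ensembles]{Periodically monitored circular ensembles and freezing at the Heisenberg time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the powers $(PS)^L$, where $P$ is a corank-one projection and $S$ is a
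single $N\times N$ matrix from the circular $\beta$-ensemble, $\beta>0$. For
$L/N\to\tau$ we prove that the squared singular values have a deterministic
limit law, and we determine its behavior near $1$ to logarithmic accuracy for
every $\tau>0$. The spectral gap found for independent Haar factors is absent.
Apart from an atom of mass $(1-\tau)_+$, the mass within $\varepsilon$ of $1$
has a log-normal tail with an explicit constant if $\tau<1$, and equals
$\varepsilon^{\beta/2+o(1)}$ if $\tau>1$. At $\tau=1$ it equals
$\varepsilon^{1/\kappa_\beta+o(1)}$, and the exponent has a freezing
transition: $\kappa_\beta=4/\beta$ for $\beta\ge2$ and
$\kappa_\beta=2/\beta+2\sqrt{2/\beta}-1$ for $\beta\le2$. We also prove that
$1-\|(PS)^N\|^2=N^{-\kappa_\beta+o(1)}$ in probability.
\end{abstract}
\maketitle

%-----------------------------------------------------------------------
\section{Introduction}
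%-----------------------------------------------------------------------

Consider a chaotic quantum system with $N$ channels, one of which is watched by
a detector at regular intervals. Let the unitary matrix $S$ describe the
evolution between two measurements, and let $P$ project onto the channels that
are not watched. The part of the state that escapes detection $L$ times is
obtained by applying
\[
  B_L=(PS)^L .
\]
The eigenvalues of $B_L^\dagger B_L$ are the transmission probabilities of the
monitored system. Those near $1$ belong to states that the detector almost
never finds. The natural time scale is $L\sim\tau N$, and $\tau=1$ is the
Heisenberg time of $S$.

Beenakker \cite{Beenakker} introduced this scaling for the model in which $S$
is replaced by a fresh Haar matrix at every step. Lee \cite{Lee} proved that
the transmission eigenvalues of that model converge to the free multiplicative
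Poisson law $\mu_\tau$. This law has an atom of mass $(1-\tau)_+$ at $1$, and
the rest of its mass lies in $[0,\tau\eur^{1-\tau}]$. There is thus a gap below
$1$, which closes only at $\tau=1$. At that time the $p$-th moment decays like
$p^{-1/2}$, for unitary and orthogonal factors alike.

A system with a fixed Hamiltonian or a periodic drive uses the same matrix $S$
at every step. We determine what becomes of the transition at $\tau=1$ in this
case, when $S$ belongs to the circular ensemble with Dyson index $\beta>0$.
There is again a limit law $\nu_{\beta,\tau}$, with the same atom, but for
$\tau>0$ it has no gap below $1$. As $\varepsilon\downarrow0$,
\begin{equation}\label{eq:intro}
  \nu_{\beta,\tau}\bigl([1-\varepsilon,1)\bigr)=
  \begin{cases}
    \exp\Bigl(-\dfrac{(\beta+o(1))\log^2(1/\varepsilon)}{8\log(1/(1-\tau))}\Bigr),
      &0<\tau<1,\\[3mm]
    \varepsilon^{1/\kappa_\beta+o(1)},&\tau=1,\\[1mm]
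    \varepsilon^{\beta/2+o(1)},&\tau>1,
  \end{cases}
\end{equation}
where
\begin{equation}\label{eq:kappa}
  \kappa_\beta=
  \begin{cases}
    4/\beta,&\beta\ge2,\\
    2/\beta+2\sqrt{2/\beta}-1,&0<\beta\le2.
  \end{cases}
\end{equation}
The critical power law extends to the most transparent channel:
$1-\|B_N\|^2=N^{-\kappa_\beta+o(1)}$ in probability. For Dyson's three classes
the exponents are
\[
  \kappa_1=1+2\sqrt2,\qquad \kappa_2=2,\qquad \kappa_4=1 .
\]

The critical exponent arises as follows. Put $D(z)=\det(I-zPS)$. At $L=N$, the
initial state is recovered from the detection amplitudes by a Cauchy transform
with weight $|D|^2$. We show that the large singular values of this transform
are governed by the product of the averages of $|D|^2$ and $|D|^{-2}$ over arcs
of the unit circle. On an arc of $R$ mean level spacings, the first average is
the partition function of a log-correlated Gaussian field. After normalization
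it grows like $R^{2/\beta}$ for $\beta\ge2$ and freezes for $\beta<2$. The
second average is also sensitive to zeros of $D$ very near the circle, and an
exact quadrature identity shows that it grows like $R^{2/\beta}$ for every
$\beta$. The sum of the two exponents is $\kappa_\beta$.

The complex eigenvalues of $PS$ are well understood. Their joint law was found
by \.Zyczkowski--Sommers \cite{ZS} for $\beta=2$ and by Killip--Kozhan
\cite{KK} for all $\beta$. See \cite{LLN} for recent scaling limits. Since $PS$
is not normal, the singular values of its powers are a different problem. Their
first moment is the survival probability, whose departure from exponential
decay is known in physics \cite{SS}. A transition at $\beta=2$ in the
stationary occupation of the last Krylov vector of the unmonitored system was
recently found in \cite{MGG}. We know of no earlier result on the limit law of
$B_L^\dagger B_L$ for $L\asymp N$, or on the asymptotics \eqref{eq:intro}.

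Several of our tools come from earlier work. We use the functional model of a
contraction \cite{NF,Clark}, whose relevance to monitored dynamics was shown in
\cite{GVWW}, and the independent Verblunsky coefficients of Killip--Nenciu
\cite{KN}. The diffusion limit follows \cite{KS,VV}. The Gaussian field is that
of Chhaibi--Najnudel \cite{CN}, who related $|D|^{-2}$ to multiplicative chaos
for $\beta\ge2$ and expected no freezing in it for $\beta<2$. The product of
two averages is the $A_2$ characteristic of \cite{HMW}, which governs bases of
exponentials \cite{HNP}. The related completeness problem for sine processes
is studied in \cite{Bufetov,BSZ}. Freezing of characteristic polynomials was
predicted in \cite{FHK}, and a frozen density-of-states exponent was predicted
for two-dimensional random hopping models in \cite{MDH}.

Section~\ref{sec:setup} gives the precise statements, and
Section~\ref{sec:model} rewrites the problem in terms of a random Blaschke
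product. Section~\ref{sec:limit} constructs the limit law, and
Section~\ref{sec:before} treats $\tau<1$. Section~\ref{sec:arcs} estimates the
two averages. These estimates are applied to $\tau=1$ in
Section~\ref{sec:critical} and to $\tau>1$ in Section~\ref{sec:after}.

%-----------------------------------------------------------------------
\section{Setup and main results}\label{sec:setup}
%-----------------------------------------------------------------------

Fix $\beta>0$. Let $e\in\C^N$ be a unit vector and $P=I-ee^\dagger$. Let $S$ be
a random unitary matrix with eigenvalues $\lambda_j$, orthonormal eigenvectors
$\psi_j$, and spectral weights $w_j=|e^\dagger\psi_j|^2$. We assume throughout
that $S$ belongs to the \emph{circular $\beta$-ensemble}. This means that the
eigenvalues have density proportional to
$\prod_{i<j}|\lambda_i-\lambda_j|^\beta$ on $\T^N$, and that
$(w_1,\ldots,w_N)$ is an independent Dirichlet vector with all parameters
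$\beta/2$.

A Haar matrix in $U(N)$ satisfies this assumption with $\beta=2$. The circular
orthogonal ensemble of symmetric unitary matrices, with $e$ real, gives
$\beta=1$. The circular symplectic ensemble with one monitored Kramers pair
gives two copies of the model with $\beta=4$. See \cite[Prop.~3.1]{KK}.

Put $B_L=(PS)^L$ and $A_L=I-B_L^\dagger B_L$. We call the eigenvalues
\[
  0\le\varepsilon_1\le\cdots\le\varepsilon_N\le1
\]
of $A_L$ the \emph{losses}. The transmission eigenvalues are
$1-\varepsilon_k$, and $\ESD(B_L^\dagger B_L)$ is their empirical distribution.

\begin{theorem}[Double-scaling limit]\label{thm:limit}
For every $\beta>0$ and $\tau\in[0,\infty)$ there is a deterministic
probability measure $\nu_{\beta,\tau}$ on $[0,1]$ such that, whenever
$L_N/N\to\tau$,
\[
  \ESD(B_{L_N}^\dagger B_{L_N})\longrightarrow\nu_{\beta,\tau}
  \qquad\text{weakly, in probability.}
\]
\end{theorem}

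\begin{theorem}[The three regimes]\label{thm:tails}
Let $\beta>0$ and $\tau>0$. Then $\nu_{\beta,\tau}(\{1\})=(1-\tau)_+$, and the
asymptotics \eqref{eq:intro} hold as $\varepsilon\downarrow0$ with $\beta$ and
$\tau$ fixed.
\end{theorem}

At and after the Heisenberg time, the power laws hold on all scales down to a
single eigenvalue.

\begin{theorem}[Smallest losses]\label{thm:extreme}
Let $\beta>0$, and let $k=k_N$ be positive integers with $k/N\to0$. Then, in
probability,
\[
  \frac{\log(1/\varepsilon_k)}{\log(N/k)}\longrightarrow
  \begin{cases}
    \kappa_\beta,&\text{if }L=N,\\
    2/\beta,&\text{if }L/N\to\tau\in(1,\infty).
  \end{cases}
\]
\end{theorem}

\begin{remark}
Let $S$ be Haar unitary, and let $P$ have corank proportional to $N$. For fixed
$L$ the projections $S^jPS^{-j}$, $0\le j<L$, are asymptotically free. The
fixed-length limit followed by the small-loss limit therefore gives $\mu_\tau$,
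as in \cite[Thms.~1 and~2]{Lee}. For independent factors this iterated limit
equals the simultaneous one \cite[Thm.~4]{Lee}. By Theorem~\ref{thm:tails}, for
a repeated factor the two limits differ whenever $\tau\notin\{0,1\}$.
\end{remark}

We do not obtain a closed form for $\nu_{\beta,\tau}$, and we do not treat
higher corank or Haar matrices in $O(N)$.

We use the following notation. Put $\gamma=\sqrt{2/\beta}$. Normalized Lebesgue
measure on $\T$ is denoted by $\sigma$, and $|J|=\sigma(J)$ for an arc $J$. Arcs
are half-open. The space of polynomials of degree less than $L$ is $\cP_L$, and
$\Pi_L$ is the orthogonal projection of $L^2(\sigma)$ onto it. The Hardy space
is $H^2$. For $q>0$ and a random variable $\xi$, we write
$\|\xi\|_q=(\E|\xi|^q)^{1/q}$. For an operator $H$ with singular values
$s_1\ge s_2\ge\cdots$, we write $\|H\|_{S_q}=(\sum_ks_k^q)^{1/q}$. Both
quantities are subadditive after being raised to the power $\min(q,1)$.
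Constants $c,C$ may depend on $\beta$, $\tau$ and other fixed parameters, but
not on $N$ or on the arcs. Estimates are asserted for all sufficiently large
$N$.

%-----------------------------------------------------------------------
\section{Reduction to a random Blaschke product}\label{sec:model}
%-----------------------------------------------------------------------

\subsection{The functional model}

Set $\zeta_j=\overline{\lambda_j}$ and
\[
  Z(z)=\det(I-zS),\qquad D(z)=\det(I-zPS),\qquad \theta=1-Z/D.
\]
The determinant formula for a rank-one perturbation gives
\[
  \frac{D(z)}{Z(z)}=e^\dagger(I-zS)^{-1}e=\frac{1+F(z)}2,
  \qquad F(z)=\sum_jw_j\frac{\zeta_j+z}{\zeta_j-z}.
\]
We have $\operatorname{Re}F\ge0$ and $|D(\zeta_j)|=w_j|Z'(\zeta_j)|\ne0$ almost
surely. Hence $D$ has no zeros in the closed disk, and $\theta=(F-1)/(F+1)$ is a
Blaschke product of degree $N$ whose denominator in lowest terms is $D$. Its
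model space is
\[
  \cK=H^2\ominus\theta H^2=\{f/D:f\in\cP_N\}.
\]
Let $T$ be the Toeplitz operator $g\mapsto\Pi_L(\theta g)$ on $\cP_L$, and put
$\Gamma=I-T^\dagger T$.

\begin{lemma}[Functional model]\label{lem:model}
The map $v\mapsto f_v(z)=e^\dagger S(I-zPS)^{-1}v$ is unitary from $\C^N$ onto
$\cK$. It satisfies
\begin{equation}\label{eq:model}
  v^\dagger A_Lv=\|\Pi_Lf_v\|^2,
  \qquad
  f_v(z)=(1-\theta(z))\,e^\dagger S(I-zS)^{-1}v .
\end{equation}
The operators $A_L$ and $\Gamma$ have the same nonzero eigenvalues, with
multiplicity.
\end{lemma}

\begin{proof}
The $k$-th Taylor coefficient of $f_v$ is $e^\dagger SB_kv$. Its squared
modulus is $\|B_kv\|^2-\|B_{k+1}v\|^2$, and summing gives the first identity.
Since $D$ has no zeros in the closed disk, $B_L\to0$ as $L\to\infty$, so the
map is an isometry. By Cramer's rule its range lies in $\cK$, which has
dimension $N$. The second identity is the resolvent identity for $PS$ and $S$.

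Let $P_\cK$ be the projection onto $\cK$. Then $A_L$ is unitarily equivalent to
$P_\cK\Pi_LP_\cK$ on $\cK$. This operator has the same nonzero eigenvalues as
$\Pi_LP_\cK\Pi_L=I-TT^\dagger$ on $\cP_L$, and hence as $\Gamma$.
\end{proof}

\subsection{The Schur recursion}

Let $\eta$ be uniform on $\T$. Let $\alpha_1,\alpha_2,\ldots$ be rotation
invariant, with
\[
  |\alpha_k|^2\sim\mathrm{Beta}(1,\beta_k),\qquad\beta_k=\beta k/2=k/\gamma^2,
\]
all these variables being independent. Define $\theta_1(z)=\eta z$, $D_1=1$, and
\begin{equation}\label{eq:schur}
  \theta_{k+1}=z\,\frac{\theta_k+\overline{\alpha_k}}{1+\alpha_k\theta_k},
  \qquad
  D_{k+1}=D_k(1+\alpha_k\theta_k),
  \qquad Z_k=D_k(1-\theta_k).
\end{equation}
By induction, $\theta_k$ is a Blaschke product of degree $k$ with denominator
$D_k$, and
\begin{equation}\label{eq:reflect}
  \theta_kD_k=\eta z^k\overline{D_k}\qquad\text{on }\T.
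\end{equation}

By \cite[Prop.~4.2]{KN}, the Verblunsky coefficients of
$\sum_jw_j\delta_{\zeta_j}$ have the joint law of
$(\alpha_{N-1},\ldots,\alpha_1,\eta)$. By Geronimus' theorem they are the Schur
parameters of $\theta/z$. It follows that $(\theta,D,Z)$ has the law of
$(\theta_N,D_N,Z_N)$. We identify the two triples, so that all dimensions are
realized on one probability space. Put
$\cF_k=\sigma(\eta,\alpha_1,\ldots,\alpha_{k-1})$. For each $\zeta\in\T$, the
variable $\theta_k(\zeta)$ is uniform on $\T$.

Expanding $(1+\alpha_ku)^s$ and averaging over the phase of $\alpha_k$ gives,
for fixed real $s,t$ and large $k$,
\begin{equation}\label{eq:onestep}
\begin{aligned}
  \E\frac{|1+\alpha_ku|^{2s}}{(1-|\alpha_k|^2)^t}
  &=\frac{\beta_k}{\beta_k-t}\sum_{j\ge0}\binom sj^2
    \frac{j!\,|u|^{2j}}{(\beta_k-t+1)_j}\\
  &=1+\frac{\gamma^2(t+s^2|u|^2)}k+O(k^{-2}),
\end{aligned}
\end{equation}
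uniformly for $|u|\le1$. Here $(x)_j$ is the rising factorial. For $t=0$ the
series is at most $1+C|u|^2/k$. This last bound holds for all $k\ge1$ if $|u|$
is bounded away from $1$.

Define two measures on $\T$ by
\[
  \omega_m=|D_m|^{-2}\sigma,
  \qquad
  \widehat\omega_m=\sum_{j=1}^m\frac{\delta_{\zeta_j}}{w_j|Z_m'(\zeta_j)|^2},
\]
where $\zeta_j,w_j$ are the nodes and weights of the model of dimension $m$.

\begin{lemma}[Quadrature]\label{lem:quad}
If $m\le N$ and $t$ is a trigonometric polynomial of degree less than $m$, then
\[
  \int t\,d\omega_m=\int t\,d\widehat\omega_m,
  \qquad
  \int t\,d\omega_N=\Lambda_{m,N}\int t\,d\omega_m,
  \qquad
  \Lambda_{m,N}=\prod_{k=m}^{N-1}\frac1{1-|\alpha_k|^2}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:model} in dimension $m$. By \eqref{eq:model}, the
polynomial $f=D_mf_v$ satisfies
$|f(\zeta_j)|^2=w_j|Z_m'(\zeta_j)|^2|\psi_j^\dagger v|^2$. Thus the first
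identity holds for $t=|f|^2$ with $f\in\cP_m$, and polarization gives the
general case. On $\T$ we have
\[
  \frac{1-|\alpha_k|^2}{|D_{k+1}|^2}
  =\frac1{|D_k|^2}\Bigl(1+2\operatorname{Re}\sum_{j\ge1}(-\alpha_k\theta_k)^j\Bigr).
\]
By \eqref{eq:reflect}, $\theta_k^j/|D_k|^2=\eta z^k\theta_k^{j-1}/D_k^2$ has
only frequencies $\ge k$. For $k\ge m$ these terms and their conjugates
integrate to zero against $t$, which proves the second identity.
\end{proof}

%-----------------------------------------------------------------------
\section{The double-scaling limit}\label{sec:limit}
%-----------------------------------------------------------------------

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Lemma~\ref{lem:model} gives $\Tr A_L^p=\Tr(I-T^\dagger T)^p$ for integers
$p\ge1$. Since the spectra lie in $[0,1]$, it suffices to show that each
$N^{-1}\Tr(T^\dagger T)^p$ converges in probability to a constant depending only
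on $\beta,\tau,p$.

\emph{Step 1. A local formula for the trace.}
Put $r=\eur^{-1/N}$ and $\theta^r(\zeta)=\theta(r\zeta)$. Conjugation by
$\operatorname{diag}(r^n)$ turns $T$ into the Toeplitz operator with symbol
$\theta^r$. Hence
\[
  \Tr(T^\dagger T)^p
  =\Tr\bigl(\mathsf h_-\overline{\theta^r}\,\mathsf h_+\theta^r\bigr)^p,
\]
where $\mathsf h_\pm$ multiplies the $n$-th Fourier coefficient by $h_\pm(n/N)$,
with $h_\pm(s)=\eur^{\pm2s}\mathbf 1_{[0,L/N)}(s)$. Replace $h_\pm$ by uniformly
bounded functions in $C_c^\infty(\R)$ that are close in $L^1$ to
$\eur^{\pm2s}\mathbf 1_{[0,\tau]}$. Estimating the differences in trace norm
shows that the normalized trace changes by an arbitrarily small deterministic
amount for large $N$. We may therefore take $h_\pm$ to be fixed smooth
functions.

Let $\check h(u)=\int h(s)\eur^{\ii su}\,ds$. By Poisson summation,
$\mathsf h_\pm$ has convolution kernel $N\sum_{l}\check h_\pm(N(x+2\pi l))$. Up
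to a deterministic $o(1)$, the normalized trace is therefore
\[
  V_N=\int_\T\Psi(f_{N,\zeta})\,d\sigma(\zeta),
  \qquad f_{N,\zeta}(u)=\theta_N\bigl(\zeta\eur^{(\ii u-1)/N}\bigr),
\]
where, with $u_0=u_{2p}=0$,
\[
  \Psi(f)=\int_{\R^{2p-1}}\prod_{j=1}^p
  \check h_-(u_{2j-2}-u_{2j-1})\overline{f(u_{2j-1})}\,
  \check h_+(u_{2j-1}-u_{2j})f(u_{2j})\,\frac{du}{(2\pi)^{2p-1}}.
\]
Let $\mathcal S$ be the set of holomorphic functions bounded by $1$ on
$\operatorname{Im}u>-1$. It is compact for locally uniform convergence. The
functional $\Psi$ is unchanged when $f$ is multiplied by a unimodular constant.
On $\mathcal S$ it satisfies
\begin{equation}\label{eq:Psi}
  |\Psi(f)-\Psi(\widetilde f)|\le\int_\R|f-\widetilde f|\,d\varrho
\end{equation}
for a finite measure $\varrho$ with finite first moment.

\emph{Step 2. Removing the first steps of the recursion.}
Fix $\delta\in(0,1)$ and $m=\lceil\delta N\rceil$. For $k\ge m$ put
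\[
  c_k(u)=\frac{\theta_k(\zeta\eur^{(\ii u-1)/N})}{\zeta^{k-m}\theta_m(\zeta)},
  \qquad a_k=\alpha_k\zeta^{k-m}\theta_m(\zeta).
\]
Then $\Psi(c_N)=\Psi(f_{N,\zeta})$ and
\[
  c_{k+1}=\eur^{(\ii u-1)/N}\frac{c_k+\overline{a_k}}{1+a_kc_k}.
\]
Let $\widetilde c_k\in\mathcal S$ solve the same recursion with
$\widetilde c_m=1$. We have
\[
  |c_{k+1}-\widetilde c_{k+1}|
  \le|c_k-\widetilde c_k|\,\frac{1-|a_k|^2}{|1+a_kc_k|\,|1+a_k\widetilde c_k|}.
\]
The average of $|1+ac|^{-2}$ over the phase of $a$ is $(1-|ac|^2)^{-1}$. By
Cauchy--Schwarz, the last fraction has conditional mean at most $1$. Thus
$\E|c_N-\widetilde c_N|\le\E|c_m-1|$.

The Taylor coefficients $t_n$ of $\theta_m$ satisfy $\sum_nn|t_n|^2=m$, because
$\theta_m$ has degree $m$. So, for real $u$,
\[
  \int_\T|c_m(u)-1|^2\,d\sigma(\zeta)
  =\sum_n|t_n|^2\bigl|\eur^{n(\ii u-1)/N}-1\bigr|^2
  \le2|\ii u-1|\frac mN .
\]
By \eqref{eq:Psi}, the variable $V_{N,\delta}=\int\Psi(\widetilde c_N)\,d\sigma$
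satisfies $\limsup_N\E|V_N-V_{N,\delta}|\le C\sqrt\delta$.

\emph{Step 3. Independence at distinct points.}
Fix $\zeta\ne\zeta'$, and let $a_k,a_k'$ be the corresponding coefficients.
Given $\cF_m$, the pairs $(a_k,a_k')$ are independent and centered, with fourth
moments $O(N^{-2})$. Also $\E|a_k|^2=(1+\beta_k)^{-1}$ and
$\E a_k^2=\E a_ka_k'=0$. Summation by parts gives
\[
  \sup_{n\le N}\Bigl|\sum_{k=m}^n\frac{(\zeta\overline{\zeta'})^k}{1+\beta_k}\Bigr|
  \longrightarrow0.
\]
By the functional central limit theorem, the two partial sum processes converge
to independent copies of $\gamma\int_\delta^st^{-1/2}\,dW_t$. Here $W$ is a
complex Brownian motion with $\E|W_1|^2=1$.

Write $\widetilde c_k=x_k/y_k$, where $x_m=y_m=1$ and
\[
  x_{k+1}=\eur^{(\ii u-1)/N}(x_k+\overline{a_k}y_k),\qquad y_{k+1}=y_k+a_kx_k.
\]
This is a linear equation driven by a drift of bounded variation and an
$L^2$-bounded martingale. By the convergence theorem for stochastic
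differential equations \cite[Thm.~5.4]{KP}, $(x_N,y_N)$ converges in law,
jointly for finitely many $u$ and for both points, to the value at $s=1$ of
\[
  dx=(\ii u-1)x\,ds+\gamma s^{-1/2}y\,d\overline W,
  \qquad dy=\gamma s^{-1/2}x\,dW,
  \qquad x_\delta=y_\delta=1.
\]
The solution of this linear equation never vanishes and satisfies
$|x|\le|y|$, so $y\ne0$. By compactness of $\mathcal S$, the functions
$\widetilde c_N$ attached to $\zeta$ and $\zeta'$ converge in law to two
independent copies of one random function, whose law does not depend on
$\zeta,\zeta'$.

\emph{Step 4. Conclusion.}
By dominated convergence on $\T$ and $\T^2$, the mean of $V_{N,\delta}$ converges
and its variance tends to zero. By Step 2, the limits form a Cauchy family as
$\delta\downarrow0$, and $V_N$ converges in $L^1$ to a constant.
\end{proof}

%-----------------------------------------------------------------------
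\section{Before the Heisenberg time}\label{sec:before}
%-----------------------------------------------------------------------

For $0<t<1$ put $v(t)=\gamma^2\log(1/(1-t))$.

\begin{proposition}[Inverse moments]\label{prop:before}
Let $0<t<\tau<1$ and $p\ge1$. Then $\nu_{\beta,\tau}(\{1\})=1-\tau$ and
\[
  \tau\Bigl(\frac{\tau-t}{4\tau}\Bigr)^p\eur^{v(t)p(p+1)}
  \le\int_{[0,1)}\frac{d\nu_{\beta,\tau}(x)}{(1-x)^p}
  \le\tau\,\eur^{v(\tau)p(p+1)}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1. Transfer matrices.} For $n<N$ write
\[
  \begin{pmatrix}d&b\\c&a\end{pmatrix}=M_{N-1}\cdots M_{N-n},
  \qquad
  M_k=\frac1{\sqrt{1-|\alpha_k|^2}}
  \begin{pmatrix}z&z\overline{\alpha_k}\\\alpha_k&1\end{pmatrix}.
\]
The entries are polynomials of degree at most $n$, and $ad-bc=z^n$. On $\T$ the
matrices lie in $U(1,1)$, so $|a|^2-|b|^2=|a|^2-|c|^2=1$. With
$\vartheta=\theta_{N-n}$, the recursion \eqref{eq:schur} gives
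\begin{equation}\label{eq:wall}
  \theta=\frac{d\vartheta+b}{c\vartheta+a}
  =\frac ba+\frac{z^n\vartheta}{a(c\vartheta+a)}.
\end{equation}
Up to a constant, $c\vartheta+a$ is the product of the denominators in the
recursion, and so is $a$ when the recursion is started from $0$. Neither
function vanishes on the closed disk.

Fix $\zeta,u\in\T$. Then $|c(\zeta)u+a(\zeta)|^2$ is the product of the factors
$|1+\alpha_ku_k|^2/(1-|\alpha_k|^2)$, where each $u_k\in\T$ is
$\cF_k$-measurable. If $n/N\to t$, then \eqref{eq:onestep} shows that its
$p$-th moment tends to $\eur^{v(t)p(p+1)}$. The average of $|cu+a|^{2p}$ over
$u$ lies between $|a|^{2p}$ and $4^p|a|^{2p}$. Hence, uniformly in $\zeta$,
\begin{equation}\label{eq:amoment}
  4^{-p}\eur^{v(t)p(p+1)}-o(1)\le\E|a(\zeta)|^{2p}\le\eur^{v(t)p(p+1)}+o(1).
\end{equation}
This holds for every $t\in(0,1)$.

\emph{Step 2. The upper bound.} Let $L/N\to\tau$ and take $n=L$. By
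\eqref{eq:wall}, $Tg=\Pi_L(bg/a)$. Thus for $g\in\cP_L$,
\[
  \langle g,\Gamma g\rangle\ge\int|g|^2\bigl(1-|b/a|^2\bigr)\,d\sigma
  =\int\frac{|g|^2}{|a|^2}\,d\sigma .
\]
In particular $\Gamma$ is invertible. Apply Jensen's inequality to each vector
of an orthonormal eigenbasis $(g_i)$ of $\Gamma$. Since $\sum_i|g_i|^2=L$ on
$\T$, we obtain
\begin{equation}\label{eq:before-up}
  \Tr\Gamma^{-p}\le L\int|a|^{2p}\,d\sigma .
\end{equation}

\emph{Step 3. The lower bound.} Now take $n=\lfloor tN\rfloor$. For
$\zeta\in\T$ put
\[
  q(z)=(L-n)^{-1/2}\sum_{j<L-n}(z\overline\zeta)^j,
  \qquad
  k_\zeta(z)=L^{-1/2}\sum_{j<L}(z\overline\zeta)^j,
  \qquad g=aq\in\cP_L.
\]
Since $bq\in\cP_L$, formula \eqref{eq:wall} gives
\[
  \langle g,\Gamma g\rangle=\|(I-\Pi_L)\theta g\|^2
  \le\int\frac{|q|^2}{|c\vartheta+a|^2}\,d\sigma .
\]
At each point of $\T$, the variable $\vartheta$ is uniform on $\T$ and
independent of $a,c$. Given $a$ and $c$, the mean of $|c\vartheta+a|^{-2}$ is
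therefore $(|a|^2-|c|^2)^{-1}=1$. So $\langle g,\Gamma g\rangle$ has conditional
mean at most $1$, and its $(-p)$-th power has conditional mean at least $1$. By
Cauchy--Schwarz,
\[
  \langle k_\zeta,\Gamma^{-1}k_\zeta\rangle\,\langle g,\Gamma g\rangle
  \ge|\langle k_\zeta,g\rangle|^2=\frac{L-n}L\,|a(\zeta)|^2 .
\]
The vectors $k_\zeta$ with $\zeta^L=1$ form an orthonormal basis of $\cP_L$. As
$p\ge1$,
\begin{equation}\label{eq:before-low}
  \E\Tr\Gamma^{-p}
  \ge\sum_{\zeta^L=1}\E\langle k_\zeta,\Gamma^{-1}k_\zeta\rangle^p
  \ge\Bigl(\frac{L-n}L\Bigr)^p\sum_{\zeta^L=1}\E|a(\zeta)|^{2p}.
\end{equation}

\emph{Step 4. Passing to the limit.} The losses consist of $N-L$ zeros and the
eigenvalues of $\Gamma$. Thus $(L/N)\,\E\ESD(I-\Gamma)$ converges weakly to
$\nu_{\beta,\tau}-(1-\tau)\delta_1$. By \eqref{eq:amoment} and
\eqref{eq:before-up}, every power of $(1-x)^{-1}$ is uniformly integrable for
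these measures. The limit therefore has no atom at $1$, and both bounds pass to
it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails} for $\tau<1$]
Let $Y=-\log(1-x)$, where $x$ has law $\nu_{\beta,\tau}$ conditioned on $[0,1)$.
Letting $p\to\infty$ and then $t\uparrow\tau$ in Proposition~\ref{prop:before}
gives $\log\E\eur^{pY}\sim v(\tau)p^2$. Since $0\le Y<\infty$,
\[
  \lim_{h\to\infty}h^{-2}\log\E\eur^{shY}=v(\tau)\max(s,0)^2,
  \qquad s\in\R.
\]
The limit is finite and differentiable on $\R$. The G\"artner--Ellis theorem
\cite[Thm.~2.3.6]{DZ}, applied to $Y/h$ at speed $h^2$, gives
$\log\Pr(Y\ge h)\sim-h^2/(4v(\tau))$. Take $h=\log(1/\varepsilon)$.
\end{proof}

%-----------------------------------------------------------------------
\section{Averages over arcs}\label{sec:arcs}
%-----------------------------------------------------------------------

\subsection{Comparison with a Gaussian field}

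The $D_k$ are the reversed orthogonal polynomials with Verblunsky coefficients
$-\eta\alpha_1,-\eta\alpha_2,\ldots$. By \cite[\S3]{CN}, the functions
$\log|D_k|^2$ converge almost surely, locally uniformly in the open disk, to
\[
  X(z)=2\gamma\operatorname{Re}\sum_{j\ge1}\frac{g_jz^j}{\sqrt j},
  \qquad
  \E X(z)X(w)=2\gamma^2\log\frac1{|1-z\overline w|}.
\]
Here the $g_j$ are independent standard complex Gaussian variables. The Gaussian
law expresses the central limit theorem for traces, which holds for every
$\beta>0$ \cite{JM}. The covariance formula shows that, if $1-|z|$ and $1-|w|$
are comparable to $\ell$ and $|z-w|\le C(1+d)\ell$, then
\begin{equation}\label{eq:gaussdiff}
  \E\eur^{s(X(z)-X(w))}\le C_s(1+d)^{C_s},\qquad s\in\R.
\end{equation}

Call a family of positive random variables \emph{tame} if, for each real $s$,
their $s$-th moments are uniformly bounded.

\begin{lemma}[Interior comparison]\label{lem:tame}
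The variables $|D_N(z)|^2\eur^{-X(z)}$ with $N\ge1$ and $|z|\le\eur^{-1/N}$ are
tame. So are the variables $|Z_N(z)|^2\eur^{-X(z)}$ with
$\eur^{-2/N}\le|z|\le\eur^{-1/N}$. Moreover,
$\log|D_N(z)|^2=\E[X(z)\mid\cF_N]$ for all $|z|<1$.
\end{lemma}

\begin{proof}
Write $r=|z|$ and $\theta_k=\theta_k(z)$, and note that $|\theta_k|\le r$. The
recursion gives
\begin{equation}\label{eq:modulus}
  1-|\theta_{k+1}|^2=1-r^2+r^2\rho_k\bigl(1-|\theta_k|^2\bigr),
  \qquad\rho_k=\frac{1-|\alpha_k|^2}{|1+\alpha_k\theta_k|^2}.
\end{equation}

\emph{Step 1. The polynomial $D_N$.} Since
$\E[\rho_k\mid\cF_k]\ge1-\E|\alpha_k|^2\ge1-\gamma^2/k$, we have
$\E[|\theta_{k+1}|^2\mid\cF_k]\le r^2(|\theta_k|^2+\gamma^2/k)$. Put
$V_l=\sum_{k\ge l}|\theta_k|^2/k$. Iterating and summing gives
\[
  \E[V_l\mid\cF_l]
  \le\frac1{1-r^2}\Bigl(\frac1l+\sum_{j\ge l}\frac{\gamma^2}{j^2}\Bigr)
  \le\frac{CN}l .
\]
Expand $V_l^j$, order the indices, and condition successively. This gives
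$\E V_l^j\le j!\,(CN/l)^j$. Given $b>0$, we thus have $\E\eur^{bV_{BN}}\le2$ for a
large integer $B=B(b)$. As $V_N\le V_{BN}+1+\log B$, every exponential moment of
$V_N$ is bounded uniformly in $N$ and $z$.

By the bound following \eqref{eq:onestep},
\[
  \E\bigl[|1+\alpha_k\theta_k|^{4s}\mid\cF_k\bigr]\le\exp\bigl(C_s|\theta_k|^2/k\bigr),
  \qquad k\ge N.
\]
This includes bounded $k$, since then $N$ is bounded and $r$ is bounded away
from $1$. Hence $\eur^{-C_sV_N}\prod_{k\ge N}|1+\alpha_k\theta_k|^{4s}$ has mean at
most $1$. By Cauchy--Schwarz,
\[
  \E\bigl(\eur^{X(z)}|D_N(z)|^{-2}\bigr)^s
  =\E\prod_{k\ge N}|1+\alpha_k\theta_k|^{2s}
  \le\bigl(\E\eur^{C_sV_N}\bigr)^{1/2}\le C.
\]
For fixed $z$, rotation invariance makes $\log|D_k(z)|^2$ a martingale. We have
just shown that it is bounded in $L^2$, which gives the last assertion.

\emph{Step 2. The polynomial $Z_N$.} We have $1-|\theta_N|\le|Z_N/D_N|\le2$, and
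\eqref{eq:modulus} gives
\[
  1-|\theta_N|^2\ge\frac cN\sum_{N/2\le k\le N}\ \prod_{j=k}^{N-1}\rho_j .
\]
For $s>0$ and large $N$, each product has a bounded $(-s)$-th moment, by
\eqref{eq:onestep}. By Jensen's inequality so does their average. For bounded
$N$, use $|\theta_N|\le r$.
\end{proof}

Let $J$ be an arc with center $\zeta$ and $1/N\le|J|\le1/2$. Put
\[
  R=N|J|,\qquad z_J=\eur^{-|J|}\zeta,\qquad z_l=\eur^{(2\pi\ii l-1)/N}.
\]
The index $l$ is taken modulo $N$, and we write $l\in J$ if $z_l/|z_l|\in J$.
The two normalized averages are
\[
  M_N^+(J)=\frac{\eur^{-X(z_J)}}R\sum_{l\in J}|D_N(z_l)|^2,
  \qquad
  M_N^-(J)=\eur^{X(z_J)}\frac{\omega_N(J)}{|J|}.
\]
Set $\varphi=\gamma^2$ if $\gamma\le1$ and $\varphi=2\gamma-1$ if $\gamma\ge1$, so
that $\kappa_\beta=\gamma^2+\varphi$.

\subsection{The positive power}

We use the following standard fact. Suppose that $Y_1,\ldots,Y_n$ are centered
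and jointly Gaussian, with $|\E Y_iY_j-\log(n/(1+|i-j|))|\le C_0$. Then
\begin{equation}\label{eq:gmc}
  \E\Bigl(n^{-1-a^2/2}\sum_i\eur^{aY_i}\Bigr)^q\le C(a,q,C_0),
  \qquad 0<a<\sqrt2,\quad-\infty<q<2/a^2.
\end{equation}
This is the finiteness of the positive and negative moments of subcritical
Gaussian multiplicative chaos, combined with Kahane's convexity inequality. See
\cite{Kahane} and \cite[\S2]{RV}.

\begin{proposition}[Freezing]\label{prop:plus}
For $0<q<\max(\gamma^{-2},\gamma^{-1})$ and $\delta>0$,
\[
  \|M_N^+(J)\|_q\le CR^{\varphi+\delta},
  \qquad
  \E\log M_N^+(J)\ge(\varphi-\delta)\log R-C.
\]
\end{proposition}

\begin{proof}
The variables $Y_l=(X(z_l)-X(z_J))/(\sqrt2\gamma)$, $l\in J$, satisfy the
hypothesis of \eqref{eq:gmc} with $n\asymp R$. Put
$W(a)=R^{-1}\sum_{l\in J}\eur^{aY_l}$. The maximum of $O(R)$ tame variables and
their reciprocals has $L^s$ norm $O(R^\delta)$ for all $s,\delta>0$. By
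Lemma~\ref{lem:tame} and H\"older's inequality, we may therefore replace
$M_N^+(J)$ by $W(\sqrt2\gamma)$.

For $\gamma<1$, both bounds follow from \eqref{eq:gmc}. For $\gamma\ge1$,
subadditivity of $x^{1/\gamma}$ gives
\[
  \E W(\sqrt2\gamma)^{1/\gamma}
  \le R^{-1/\gamma}\sum_{l\in J}\E\eur^{\sqrt2Y_l}\le CR^{2-1/\gamma},
\]
which proves the upper bound. The function $a\mapsto\E\log W(a)$ is convex, and
by \eqref{eq:gmc} it equals $\frac12a^2\log R+O_a(1)$ for $0<a<\sqrt2$. Extend to
$a=\sqrt2\gamma$ its chord through two points just below $\sqrt2$. The resulting
coefficient of $\log R$ is arbitrarily close to
$1+\sqrt2(\sqrt2\gamma-\sqrt2)=2\gamma-1$.
\end{proof}

\subsection{The negative power}

Lemma~\ref{lem:tame} does not apply on the unit circle. We use
Lemma~\ref{lem:quad} to pass to a smaller model, in which the arc has a length
of about one level spacing.

\begin{proposition}[Absence of freezing]\label{prop:minus}
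For $0<q<\gamma^{-2}$ and $\delta>0$,
\[
  \|M_N^-(J)\|_q\le CR^{\gamma^2},
  \qquad
  \E\log M_N^-(J)\ge(\gamma^2-\delta)\log R-C.
\]
\end{proposition}

\begin{proof}
The range $q<\gamma^{-2}=\beta/2$ is open. H\"older's inequality therefore allows
us to separate factors whose high moments are controlled.

\emph{Step 1. One level spacing.} Let $m\ge2$ and $|Q|=1/m$. We claim that
\begin{equation}\label{eq:micro}
  \bigl\|m\eur^{X(z_Q)}\widehat\omega_m(Q)\bigr\|_q\le C.
\end{equation}
Let $n_Q$ be the number of nodes $\zeta_j$ in $Q$, and put
$x_j=|mZ_m(z_Q)/Z_m'(\zeta_j)|$. Then
\begin{equation}\label{eq:micro2}
  m|Z_m(z_Q)|^2\,\widehat\omega_m(Q)\le n_Q\max_{\zeta_j\in Q}\frac{x_j^2}{mw_j}.
\end{equation}
The density of the $m$ nodes is the density of $\zeta_2,\ldots,\zeta_m$ in
dimension $m-1$, multiplied by $|Z_m'(\zeta_1)|^\beta/\E|Z_{m-1}(1)|^\beta$.
Consequently,
\[
  \E\sum_{\zeta_j\in Q}x_j^\beta
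  =\frac{\E|Z_{m-1}(z_Q)|^\beta}{\E|Z_{m-1}(1)|^\beta}\;
   m\int_Q\bigl(m|\zeta-z_Q|\bigr)^\beta\,d\sigma(\zeta)\le C.
\]
Here the ratio of expectations is at most $1$, by rotation invariance and
subharmonicity. The weights are independent of the nodes, and
$\E(mw_j)^{-q}\le C$ because $w_j\sim\mathrm{Beta}(\beta/2,(m-1)\beta/2)$. Since
$x_j^{2q}\le1+x_j^\beta$ and $\E n_Q=1$, the maximum in \eqref{eq:micro2} is
bounded in $L^q$.

To control $n_Q$, apply the identity
$|1-\eur^{-u+\ii x}|^2=4\eur^{-u}(\sinh^2(u/2)+\sin^2(x/2))$ to each factor of
$Z_m$. It gives
\[
  \bigl|Z_m(\eur^{-1/m}z_Q)/Z_m(z_Q)\bigr|^2\ge\eur^{-1}(1+c)^{n_Q}.
\]
The left side is tame by Lemma~\ref{lem:tame} and \eqref{eq:gaussdiff}, so all
moments of $n_Q$ are bounded. Lemma~\ref{lem:tame} now turns \eqref{eq:micro2}
into \eqref{eq:micro}.

\emph{Step 2. A localized polynomial.} By rotation invariance we may center $J$
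and $Q$ at $1$. Fix a large integer $A$. For $m\ge2A$ put
$h=\lfloor m/(2A)\rfloor$ and
\[
  t(\eur^{\ii x})=\Bigl(\frac{\sin(hx/2)}{h\sin(x/2)}\Bigr)^{2A}.
\]
This trigonometric polynomial has degree at most $m-2$. It satisfies
$0\le t\le1$, $t\ge c$ on $Q$, and $t(\eur^{\ii x})\le C(1+m|x|)^{-2A}$ for
$|x|\le\pi$. We claim that
\begin{equation}\label{eq:local}
  \xi_m:=m\eur^{X(z_Q)}\int t(\zeta)\bigl(1+m^2|1-\zeta|^2\bigr)\,d\omega_m(\zeta)
  \qquad\text{satisfies}\qquad\|\xi_m\|_q\le C.
\end{equation}
By Lemma~\ref{lem:quad} we may replace $\omega_m$ by $\widehat\omega_m$. Split
$\T$ into the $m$ rotates of $Q$. By \eqref{eq:micro} and \eqref{eq:gaussdiff},
an arc at $d$ steps from $Q$ contributes at most $C(1+d)^{C'-2A}$ in $L^q$, where
$C'$ does not depend on $A$. For large $A$ we can sum these bounds.

\emph{Step 3. The upper bound.} Take $m=\lfloor1/|J|\rfloor$, so that
$J\subset Q$. Lemma~\ref{lem:quad} gives
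\[
  M_N^-(J)\le C\eur^{X(z_J)-X(z_Q)}\Lambda_{m,N}\,\xi_m .
\]
For fixed $s>0$ and $m\ge m_0(s,A)$,
\[
  \E\Lambda_{m,N}^s=\prod_{k=m}^{N-1}\frac{\beta_k}{\beta_k-s}\le C(N/m)^{s\gamma^2}.
\]
H\"older's inequality proves the upper bound when $m\ge m_0$. A longer arc is
covered by a bounded number of arcs of length $1/m_0$, and \eqref{eq:gaussdiff}
controls the change of normalization.

\emph{Step 4. The lower tail.} By Jensen's inequality,
\[
  \log M_N^-(J)\ge\bigl(X(z_J)-\log|D_N(z_J)|^2\bigr)
  +\Bigl(\log|D_N(z_J)|^2-\frac1{|J|}\int_J\log|D_N|^2\,d\sigma\Bigr).
\]
The first term is bounded in $L^2$ by Lemma~\ref{lem:tame}. By the same lemma
and a radial limit, the second is the conditional expectation of a centered
Gaussian variable of variance
\[
  2\gamma^2\sum_{j\ge1}\frac1j
  \Bigl(\eur^{-j|J|}-\frac{\sin(\pi j|J|)}{\pi j|J|}\Bigr)^2\le C.
\]
Thus the negative part of $\log M_N^-(J)$ is bounded in $L^2$, uniformly in $N$
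and $J$.

\emph{Step 5. The lower bound.} Let $B$ be a large constant and
$m=\lceil B/|J|\rceil$. If $m>N$, then $R$ is bounded and Step 4 suffices.
Otherwise let $b=|1-\eur^{\ii\pi|J|}|$. The trigonometric polynomial
$t(\zeta)(1-|1-\zeta|^2/b^2)$ has degree less than $m$ and lies below
$\mathbf 1_J$. Lemma~\ref{lem:quad} therefore gives
\[
  M_N^-(J)\ge\Lambda_{m,N}\,\frac{\eur^{X(z_J)-X(z_Q)}}{m|J|}\,
  \bigl(cM_m^-(Q)-CB^{-2}\xi_m\bigr),
\]
with $c,C$ independent of $B$. Fix $\delta'>0$. By Step 4 and \eqref{eq:local},
we can choose $c_1>0$ and then $B$ so that the last bracket exceeds $c_1$ with
probability at least $1-\delta'$. For this $B$, the logarithm of the middle
factor is bounded in $L^2$. Finally, $\log\Lambda_{m,N}$ is a sum of independent
exponential variables with means $\gamma^2/k$, so
$\log\Lambda_{m,N}-\gamma^2\log R$ is bounded in $L^2$. It follows that
\[
  \Pr\bigl(\log M_N^-(J)\ge\gamma^2\log R-C(\delta')\bigr)\ge1-2\delta'.
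\]
Together with Step 4 this gives
$\E\log M_N^-(J)\ge(1-2\delta')\gamma^2\log R-C$.
\end{proof}

%-----------------------------------------------------------------------
\section{At the Heisenberg time}\label{sec:critical}
%-----------------------------------------------------------------------

In this section $L=N$, $D=D_N$ and $\kappa=\kappa_\beta$.

\subsection{A weighted Cauchy transform}

Define $H:\C^N\to L^2(\sigma)$ by
\[
  (Hx)(\zeta)=\frac1{\sqrt N}\sum_l\frac{D(z_l)}{D(\zeta)}\,\frac{x_l}{\zeta-z_l}.
\]

\begin{lemma}\label{lem:cauchy}
For $1\le k\le N$ we have
$\eur^{-2}/\varepsilon_k\le s_k(H)^2\le2/\varepsilon_k$.
\end{lemma}

\begin{proof}
The map $\Pi_N:\cK\to\cP_N$ has the inverse $\mathcal Rg=\Pi_N(Dg)/D$. By
Lemma~\ref{lem:model}, $s_k(\mathcal R)^2=1/\varepsilon_k$. Put
\[
  g_l(\zeta)=\frac1{\sqrt N}\,\frac{\zeta^N-z_l^N}{\zeta-z_l},
  \qquad Ex=\sum_lx_lg_l .
\]
The discrete Fourier transform shows that $E:\C^N\to\cP_N$ has singular values
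$\eur^{-j/N}$, $0\le j<N$. Moreover,
\[
  \Pi_N(Dg_l)=\frac1{\sqrt N}\,\frac{\zeta^ND(z_l)-z_l^ND(\zeta)}{\zeta-z_l}.
\]
Indeed, the right side lies in $\cP_N$ and differs from $Dg_l$ by a polynomial
divisible by $\zeta^N$. Since $z_l^N=\eur^{-1}$, we obtain
\[
  \zeta^NH=\mathcal RE+\eur^{-1}H_0,
  \qquad(H_0x)(\zeta)=\frac1{\sqrt N}\sum_l\frac{x_l}{\zeta-z_l}.
\]
Expansion in powers of $1/\zeta$ shows that the range of $H_0$ is orthogonal to
the Hardy space and that $\|H_0\|^2\le(1-\eur^{-2})^{-1}$. Hence
\[
  0\le H^\dagger H-(\mathcal RE)^\dagger\mathcal RE\le I.
\]
The lemma follows, since $\varepsilon_k\le1$.
\end{proof}

\subsection{The two bounds}

\begin{proposition}[Upper bound]\label{prop:crit-up}
If $0<p<1/\kappa$, then $\E\Tr A_N^{-p}\le CN$.
\end{proposition}

\begin{proof}
Choose $n_*$ with $1/N\le2^{-n_*}<2/N$. Partition $\T\times\T$ into squares
$J\times J'$ of dyadic arcs of equal length $2^{-n}$, $2\le n\le n_*$, as
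follows. Take the pairs whose closures are disjoint while the closures of their
parents meet. In generation $n_*$, also take the pairs whose closures meet. In
each square the two arcs are at most three steps apart, and
$|\zeta-z_l|\ge c|J|$ for $\zeta\in J$ and $l\in J'$.

Let $H_{J,J'}$ be the corresponding block of $H$. Cut $J$ into a bounded number
of pieces, so that on a piece with center $\zeta_0$ the series
\[
  \frac1{\zeta-z_l}=\sum_{h\ge0}\frac{(\zeta_0-\zeta)^h}{(\zeta_0-z_l)^{h+1}}
\]
has ratio at most $1/2$. Each term gives an operator of rank one. Therefore
\[
  \|H_{J,J'}\|_{S_{2p}}^2
  \le\frac C{|J|^2}\,\omega_N(J)\,\frac1N\sum_{l\in J'}|D(z_l)|^2
  =CM_N^-(J)M_N^+(J')\,\eur^{X(z_{J'})-X(z_J)}.
\]

Since $\gamma^2+\min(\gamma^2,\gamma)\le\kappa<1/p$, we can choose
$q_-<\gamma^{-2}$ and $q_+<\max(\gamma^{-2},\gamma^{-1})$ with
$1/q_-+1/q_+<1/p$. H\"older's inequality, Propositions~\ref{prop:plus}
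and~\ref{prop:minus}, and \eqref{eq:gaussdiff} give
\[
  \E\|H_{J,J'}\|_{S_{2p}}^{2p}\le CR_n^{p(\kappa+\delta)},\qquad R_n=N2^{-n}.
\]
Let $H_n$ be the sum of the blocks of generation $n$. Sorting them by the offset
of $J'$ from $J$ writes $H_n$ as a bounded number of direct sums, each with at
most $N/R_n$ blocks. Thus
\[
  \E\|H_n\|_{S_{2p}}^{2p}\le CNR_n^{p(\kappa+\delta)-1}.
\]
For small $\delta$ the exponent is negative. As the $R_n\ge1$ form a geometric
sequence, subadditivity gives $\E\|H\|_{S_{2p}}^{2p}\le CN$. Now apply
Lemma~\ref{lem:cauchy}.
\end{proof}

Many large blocks need not give many large singular values. For the lower bound
we choose interlaced arcs, on which the Cauchy kernel is close to a multiple of
a unitary matrix.

\begin{proposition}[Lower bound]\label{prop:crit-low}
There is $c_0>0$ such that, for every $\delta>0$ and $1\le K\le c_0N$,
\[
  \frac1K\sum_{k=1}^K\E\log\frac1{\varepsilon_k}\ge(\kappa-\delta)\log\frac NK-C_\delta .
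\]
\end{proposition}

\begin{proof}
Put $x_i=\eur^{2\pi\ii i/K}$ and $y_j=\eur^{2\pi\ii(j+1/2)/K}$ for $1\le i,j\le K$.
Since $x_i^K-y_j^K=2$,
\[
  \frac1{x_i-y_j}=\frac12\sum_{n=0}^{K-1}x_i^{K-1-n}y_j^n .
\]
This matrix is thus $K/2$ times a unitary matrix. In particular, the squared
moduli in each row and each column sum to $K^2/4$.

Let $J_i$ and $J_j'$ be the arcs of length $c_0/K$ centered at $x_i$ and $y_j$.
Let $u_i\in L^2(\sigma)$ be the normalization of $\mathbf 1_{J_i}/D$, and let
$v_j\in\C^N$ be the normalization of
$(\overline{D(z_l)}\mathbf 1_{l\in J_j'})_l$. Both families are orthonormal, and
\[
  \langle u_i,Hv_j\rangle
  =\omega_N(J_i)^{1/2}\,G_{ij}\,\Bigl(\frac1N\sum_{l\in J_j'}|D(z_l)|^2\Bigr)^{1/2}.
\]
Here $G_{ij}$ is an average of $1/(\zeta-z_l)$ over $\zeta\in J_i$ and
$l\in J_j'$, with positive weights. Whatever these weights are, for small $c_0$
we have
\[
  \Bigl|G_{ij}-\frac1{x_i-y_j}\Bigr|\le\frac{Cc_0}{K|x_i-y_j|^2}.
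\]
By the Schur test, the difference of the two matrices has norm at most $Cc_0K$.
Fix $c_0$ so that this is at most $K/4$. Then $|\det G|\ge(K/4)^K$, and
\[
  \prod_{k\le K}s_k(H)^2\ge\bigl|\det\langle u_i,Hv_j\rangle\bigr|^2
  \ge\Bigl(\frac{c_0}4\Bigr)^{2K}\prod_{i=1}^K
  M_N^-(J_i)M_N^+(J_i')\,\eur^{X(z_{J_i'})-X(z_{J_i})}.
\]
Take logarithms and expectations. The field $X$ is centered, so
Propositions~\ref{prop:plus} and~\ref{prop:minus} and Lemma~\ref{lem:cauchy}
give the result.
\end{proof}

\subsection{The critical exponent}

\begin{proof}[Proof of Theorem~\ref{thm:extreme} for $L=N$]
Put $Y_N=\log(1/\varepsilon_k)/\log(N/k)$, and let $0<p<1/\kappa$. Since
$i\varepsilon_i^{-p}\le\Tr A_N^{-p}$, Proposition~\ref{prop:crit-up} gives
\[
  \E\varepsilon_i^{-p}\le\frac{CN}i,
  \qquad
  \E\log\frac1{\varepsilon_i}\le\frac1p\log\frac{CN}i .
\]
The first bound implies $\E(Y_N-1/p)_+\to0$. Letting $p\uparrow1/\kappa$, we get
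$\E(Y_N-\kappa)_+\to0$.

Apply Proposition~\ref{prop:crit-low} with $K=2k$. Use the second bound for
$i\le k$, and $\varepsilon_i\ge\varepsilon_k$ for $k<i\le2k$. This gives
\[
  \E\log\frac1{\varepsilon_k}\ge\Bigl(2\kappa-2\delta-\frac1p\Bigr)\log\frac Nk-C.
\]
Hence $\liminf\E Y_N\ge\kappa$, and so $Y_N\to\kappa$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails} for $\tau=1$]
By Theorem~\ref{thm:limit} we may take $L=N$. Proposition~\ref{prop:crit-up} and
lower semicontinuity give $\int(1-x)^{-p}\,d\nu_{\beta,1}<\infty$ for
$p<1/\kappa$. So there is no atom at $1$, and
$\nu_{\beta,1}([1-\varepsilon,1))\le C_p\varepsilon^p$.

Fix $\delta\in(0,\kappa)$. For all sufficiently large $R$,
\[
  \liminf_{N\to\infty}\Pr\bigl(\varepsilon_{\lceil N/R\rceil}\le R^{-\kappa+\delta}\bigr)\ge\frac12,
\]
since otherwise a diagonal sequence would contradict
Theorem~\ref{thm:extreme}. The mean empirical measures converge weakly to
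$\nu_{\beta,1}$. The portmanteau theorem for closed sets therefore gives
\[
  \nu_{\beta,1}\bigl([1-R^{-\kappa+\delta},1]\bigr)\ge\frac1{2R}.
\]
As $\delta$ is arbitrary, this is the matching lower bound.
\end{proof}

%-----------------------------------------------------------------------
\section{After the Heisenberg time}\label{sec:after}
%-----------------------------------------------------------------------

For $\tau>1$, the extra measurements allow us to replace the Cauchy kernel by a
rapidly decaying one. Only arcs of length $1/N$ then contribute.

\begin{proposition}\label{prop:after}
Let $L/N\to\tau\in(1,\infty)$. If $0<p<\beta/2$, then $\E\Tr A_L^{-p}\le CN$.
Moreover, for $2k\le N$ we have $\varepsilon_k\le8Lw_{(2k)}$, where $w_{(j)}$ is
the $j$-th smallest spectral weight.
\end{proposition}

\begin{proof}
\emph{Step 1. A local left inverse.} Choose $\delta\in(0,1)$ with
$L\ge(1+\delta)N$ for large $N$. Let $\chi$ be a smooth function supported in
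$(-\delta,1+\delta)$ and equal to $1$ on $[0,1]$. Put $r=\eur^{-1/N}$ and
\[
  \mathsf k(x)=\sum_n\chi(n/N)\,r^{-n}\eur^{\ii nx}.
\]
Let $f\in\cK$ and $g=\Pi_Lf$. Then $Df\in\cP_N$, and $Dg$ has the same
coefficients as $Df$ below degree $L$. Hence
\[
  f(\eur^{\ii x})=\int_{-\pi}^\pi
  \frac{\mathsf k(x-y)D(r\eur^{\ii y})}{D(\eur^{\ii x})}\,g(r\eur^{\ii y})\,\frac{dy}{2\pi}.
\]
Let $\mathcal H$ be the operator on $L^2(\sigma)$ with this kernel. The map
$g\mapsto g(r\,\cdot)$ is a contraction, so Lemma~\ref{lem:model} gives
$1/\varepsilon_k\le s_k(\mathcal H)^2$.

\emph{Step 2. The inverse moments.} By Poisson summation, for every $A$,
\[
  |\mathsf k^{(h)}(x)|\le(C_AN)^{h+1}(1+N|x|)^{-A},\qquad h\ge0,\quad|x|\le\pi.
\]
Divide $\T$ into arcs of length $1/N$. Let $Q,Q'$ be two of them, $d$ steps
apart. Taylor expansion of $\mathsf k(x-y)$ in $x$ about the center of $Q$
writes the block $\mathcal H_{Q,Q'}$ as a sum of rank-one operators whose norms
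decay factorially. Thus
\[
  \|\mathcal H_{Q,Q'}\|_{S_{2p}}^2
  \le C(1+d)^{-2A}M_N^-(Q)\cdot
  N\eur^{-X(z_Q)}\int_{Q'}|D(r\zeta)|^2\,d\sigma(\zeta).
\]
By Lemma~\ref{lem:tame}, \eqref{eq:gaussdiff} and Minkowski's inequality, the
last factor has $L^s$ norm at most $C_s(1+d)^{C_s}$ for every $s\ge1$.
Proposition~\ref{prop:minus} and H\"older's inequality give
\[
  \E\|\mathcal H_{Q,Q'}\|_{S_{2p}}^{2p}\le C(1+d)^{C'-2pA},
\]
with $C'$ independent of $A$. The $N$ blocks with a given offset form a direct
sum. Taking $A$ large and summing over the offsets gives
$\E\|\mathcal H\|_{S_{2p}}^{2p}\le CN$.

\emph{Step 3. Weakly coupled eigenvectors.} By \eqref{eq:model} and
$|1-\theta|\le2$,
\[
  \psi_j^\dagger A_L\psi_j\le4\bigl\|\Pi_L\,e^\dagger S(I-zS)^{-1}\psi_j\bigr\|^2=4Lw_j .
\]
Apply Ky Fan's minimum principle to the $2k$ eigenvectors with the smallest
weights. It gives $k\varepsilon_k\le\sum_{i\le2k}\varepsilon_i\le8kLw_{(2k)}$.
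\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:tails} and~\ref{thm:extreme} for $\tau>1$]
Fix $\delta\in(0,2/\beta)$, and let $k/N\to0$. Proposition~\ref{prop:after} gives
$\E\varepsilon_k^{-p}\le CN/k$ for all $p<\beta/2$. By Markov's inequality,
$\varepsilon_k\ge(k/N)^{2/\beta+\delta}$ with probability tending to one.

For the other direction write $w_j=\xi_j/\sum_i\xi_i$, with independent
$\mathrm{Gamma}(\beta/2)$ variables $\xi_j$. The number of $j$ with
$\xi_j\le(k/N)^{2/\beta-\delta}$ is binomial, with mean at least
$ck(N/k)^{\beta\delta/2}$. It exceeds $2k$ with probability tending to one. Also
$N^{-1}\sum_i\xi_i\to\beta/2$ in probability. Hence
$\varepsilon_k\le C(k/N)^{2/\beta-\delta}$ with probability tending to one. This
proves Theorem~\ref{thm:extreme}.

The last proof of Section~\ref{sec:critical} now applies with $\kappa$ replaced
by $2/\beta$ and Proposition~\ref{prop:crit-up} replaced by
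Proposition~\ref{prop:after}. It gives $\nu_{\beta,\tau}(\{1\})=0$ and the third
line of \eqref{eq:intro}.
\end{proof}

%-----------------------------------------------------------------------
\end{document}
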